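\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nested Alternating Anderson Acceleration:\\
Complexity $O(\kappa^{2/3}\log\kappa)$ with Window Size Two\\
for Symmetric Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we show that the order in which fixed-point steps and Anderson steps are taken can lower the exponent in the iteration complexity of Anderson acceleration with a fixed window. We consider the Richardson iteration for a symmetric matrix with spectrum in $[1/\kappa,1]$. Each cycle of the proposed method consists of $t$ fixed-point steps and then $s$ pairs, each made of one fixed-point step and one standard Anderson step with window size two. For suitable $s$ and $t$, we prove that the method needs $O(\kappa^{2/3}\log\kappa)$ iterations per digit, in every dimension and from every initial guess. One schedule that does not depend on $\kappa$ attains the same bound up to logarithmic factors. In contrast, periodic alternation of one Anderson step of window size $m$ with $t\ge m$ fixed-point steps needs $\Omega(\kappa/m)$ iterations per digit in the worst case, whatever $t$ is. For $s\le\kappa^{1/3}$, the trade-off obtained between fixed-point evaluations and least-squares solves is optimal, up to a factor $O(\log\kappa)$, among prescribed schedules with window size two. Finally, with a restart and a residual test, the accelerated rate holds locally for nonlinear maps whose Jacobian at the fixed point is symmetric with spectrum in $[0,1-1/\kappa]$. No bound on the Anderson coefficients is assumed.
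\end{abstract}

{\bf Keywords.} Alternating Anderson acceleration, fixed-point iteration, iteration complexity, limited memory

\vspace{3mm}

{\bf MSC codes.} 65F10, 65H10, 65B05

\section{Introduction}
Anderson acceleration (AA) \cite{And65} speeds up a fixed-point iteration by combining its last $m+1$ iterates, with weights computed from a least-squares problem. With an unlimited window, AA applied to a linear system is essentially GMRES \cite{WN11}. On a symmetric positive definite system with condition number $\kappa$, it then needs $O(\sqrt\kappa)$ iterations per digit, whereas the Richardson iteration needs order $\kappa$. In practice, however, the window is small, and much less is known about the gain.

For linear contractions, AA($m$) is at least as fast as the norm of the iteration matrix predicts \cite{TK15}. A strictly better factor for symmetric problems is proved in \cite{GLZ}, and restarted AA(1) is analyzed in \cite{KDS}. Recently, \cite{LZ26} determined exactly when AA($m$) beats that norm. All bounds of this kind that we know for the standard Anderson step with a fixed window leave the iteration count proportional to $\kappa$. The order $\sqrt\kappa$ is attained with little memory by MINRES, and by variants of AA that store orthogonalized vectors in place of iterates \cite{WBL22,TXHSX24}. These variants change the Anderson step itself.

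Alternating methods keep the step and change only how often it is used. One Anderson step is taken at periodic intervals in \cite{PSP16,BSP16,Lup19,FLS24}. He and Leveque \cite{HL25} introduced aAA($m$)[$s$]--FP[$t$], where a block of $t$ fixed-point steps is followed by a block of $s$ Anderson steps. In their experiments, some choices with a small window are much faster than AA($m$) and come close to AA($\infty$). Their analysis credits only the first Anderson step of each block with a gain. This raises a basic question: with the window fixed, can alternation alone gain more than a constant factor?

We show that it can gain a power of $\kappa$. The schedule that we use is obtained from aAA(2)[$s$]--FP[$t$] by placing one more fixed-point step before each Anderson step. The linear results concern the Richardson iteration for a symmetric matrix with spectrum in $[1/\kappa,1]$, in exact arithmetic. Our contributions are the following.
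\begin{itemize}
\item First, if $t\ge2000s^2\log\kappa$, one cycle of $t+2s$ iterations removes a fraction at least of order $\min\{1,st/(\kappa\log\kappa)\}$ of the squared residual (Theorem~\ref{thm:main}). Thus the costs of the two blocks add, while their gains multiply. This gives $O(\kappa^{2/3}\log\kappa)$ iterations per digit, and nearly the same without knowledge of $\kappa$ (Corollaries~\ref{cor:complexity} and~\ref{cor:universal}).
\item Second, aAA($m$)[1]--FP[$t$] needs $\Omega(\kappa/m)$ iterations per digit in the worst case for every $t\ge m$. Moreover, up to the logarithm, no prescribed schedule with window size two and the same numbers of steps improves on the product $st$ above (Theorem~\ref{thm:lower}).
\item Third, a restarted version with a residual test has the accelerated rate locally for nonlinear maps whose Jacobian at the fixed point is symmetric with spectrum in $[0,1-1/\kappa]$ (Theorem~\ref{thm:nonlinear}). A bound on the Anderson coefficients, which is assumed in \cite{TK15} and enforced in \cite{GLZ,LZ26}, is not needed.
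\end{itemize}

Several earlier ideas enter the analysis. Sidi and Shapira \cite{SS98} showed that initial fixed-point steps improve a subsequent Krylov extrapolation, whose degree in their setting is limited by the storage. Gonzaga and Schneider \cite{GS16} inserted blocks of short steps into steepest descent and observed large speed-ups. Our block of $s$ pairs turns out to be a locally optimal conjugate residual iteration whose inner product changes at every step, and we estimate it with the Fletcher--Reeves formula \cite{FR64} and Zoutendijk's recursion for the search directions \cite{Zou70}. The usual Chebyshev argument is not available, because global orthogonality is lost. Indeed, conjugate gradients loses finite termination after a nonstandard start \cite{Pow76} and can be as slow as steepest descent under variable preconditioning \cite{KL07}; see \cite{KDG26} for related lower bounds on nonquadratic functions. We show that the long fixed-point block keeps the accumulated defect in the Fletcher--Reeves formula bounded, and we replace global orthogonality by a positivity property of the residual polynomials.

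Section~\ref{sec:method} defines the method, and Section~\ref{sec:linear} proves the accelerated rate. Section~\ref{sec:lower} contains the lower bounds, Section~\ref{sec:nonlinear} treats nonlinear maps, and Section~\ref{sec:con} concludes.

\section{Nested alternating Anderson acceleration}\label{sec:method}
We seek $x^*\in\mathbb{R}^n$ with $x^*=q(x^*)$. Let $r(x)=q(x)-x$ and $r_k=r(x_k)$. A fixed-point (FP) step is $x_{k+1}=q(x_k)$. An Anderson step with window size $m$, or AA($m$) step, is
\begin{equation}\label{eq:AA}
x_{k+1}=q(x_k)+\sum_{i=1}^m\gamma_i\bigl(q(x_k)-q(x_{k-i})\bigr),
\quad\text{where $\gamma$ minimizes }
\Bigl\|r_k+\sum_{i=1}^m\gamma_i(r_k-r_{k-i})\Bigr\|.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm. We say that the step has full rank if the vectors $r_k-r_{k-i}$, $1\le i\le m$, are linearly independent. A step of either kind costs one evaluation of $q$ and counts as one iteration.

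Given integers $s,t\ge1$, the nested method nAA[$s$]--FP[$t$] repeats the cycle
\[
\underbrace{\mathrm{FP}\to\mathrm{FP}\to\cdots\to\mathrm{FP}}_{t\text{ steps}}
\to
\underbrace{\bigl(\mathrm{FP}\to\mathrm{AA}(2)\bigr)\to\cdots\to\bigl(\mathrm{FP}\to\mathrm{AA}(2)\bigr)}_{s\text{ pairs}} .
\]
In the \emph{restarted} version, the first Anderson step of each cycle has window size one. In the notation of \cite{HL25}, the second block is then a fresh run of aAA(2)[1]--FP[1]. Algorithm~\ref{alg:nAA} states both versions, and Section~\ref{sec:linear} applies to both.

\begin{algorithm}[H]
\caption{One cycle of nAA[$s$]--FP[$t$]}\label{alg:nAA}
\begin{algorithmic}[1]
\State Given $x_0$ and integers $s,t\ge1$
\For{$k=0,\dots,t-1$}
\State $x_{k+1}=q(x_k)$
\EndFor
\For{$j=0,\dots,s-1$}
\State $x_{t+2j+1}=q(x_{t+2j})$
\State Compute $x_{t+2j+2}$ from \eqref{eq:AA} with $m=2$ (restarted version: $m=1$ if $j=0$)
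\EndFor
\State Start the next cycle from $x_{t+2s}$
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis for the linear case}\label{sec:linear}
Consider $Ax=b$ and the Richardson map $q(x)=Mx+b$, where $M=I-A$. We assume that
\begin{equation}\label{eq:A}
A=A^T\text{ has its spectrum in }[1/\kappa,1],\qquad\kappa\ge2 .
\end{equation}
If the spectrum is only known to lie in $[1/\kappa,2]$, the averaged map $(x+q(x))/2$ satisfies this with $2\kappa$ in place of $\kappa$. We write $\|z\|_A^2=\ip{z}{Az}$, and $\log$ is the natural logarithm.

The residual is $r_k=b-Ax_k$. An FP step gives $r_{k+1}=Mr_k$. An AA($m$) step gives $r_{k+1}=My$, where $y$ is the point of least norm in the affine hull of $r_{k-m},\dots,r_k$. This point satisfies
\begin{equation}\label{eq:proj}
\ip{y}{z}=\|y\|^2\quad\text{for every $z$ in that affine hull.}
\end{equation}
Hence the residual norms never increase, and the iterates do not depend on which minimizer is chosen in \eqref{eq:AA}.

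Until the end of the proof of Theorem~\ref{thm:main}, we study one cycle with $\|r_0\|=1$ and
\begin{equation}\label{eq:st}
t\ge2000\,s^2\log\kappa .
\end{equation}
Define
\begin{equation}\label{eq:eta}
\delta=\frac{10\,s\log\kappa}{t},\qquad
\eta=\min\Bigl\{\frac1{400},\ \frac{st}{2000\,\kappa\log\kappa}\Bigr\}.
\end{equation}
Then
\begin{equation}\label{eq:small}
\delta s\le\frac1{200},\qquad \kappa\delta\eta\le\frac{s^2}{200}.
\end{equation}
Let $\nu$ be the spectral measure of $r_0$. It is the probability measure on $[1/\kappa,1]$ with $\ip{r_0}{f(A)r_0}=\int f\,d\nu$ for every $f$.

Put $w_j=r_{t+2j}$ for $0\le j\le s$. Anderson step number $j$, where $0\le j\le s-1$, has $w_j$ and $Mw_j$ in its window. Let $y_{j+1}$ be its point of least norm, so that $w_{j+1}=My_{j+1}$. Define
\[
d_j=A^{-1}(w_j-y_{j+1}),\qquad G_j=\|Ad_j\|^2,\qquad a_j=\|w_j\|_A^2 .
\]
From \eqref{eq:proj} we obtain
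\begin{equation}\label{eq:orth}
\ip{y_{j+1}}{Aw_j}=\ip{y_{j+1}}{Ad_j}=0,\qquad
G_j=\ip{w_j}{Ad_j}=\|w_j\|^2-\|y_{j+1}\|^2,
\end{equation}
and therefore
\begin{equation}\label{eq:sumG}
\sum_{i=0}^{j-1}G_i\le1-\|w_j\|^2 .
\end{equation}
For $j\ge1$, the window is $\{Mw_{j-1},w_j,Mw_j\}$. The directions of its affine hull are spanned by $Aw_j$ and $Mw_{j-1}-w_j=AMd_{j-1}$. Thus there are scalars $\alpha_j,\beta_j$ with
\begin{equation}\label{eq:rec}
d_j=\alpha_jw_j+\beta_jMd_{j-1},\qquad j\ge1 .
\end{equation}

We call a vector $z$ \emph{smooth} if $z\ne0$ and $\|Az\|^2\le\delta\|z\|_A^2$. Minimizing only along the line through $w_j$ and $Mw_j$ shows that $G_j\ge a_j^2/\|Aw_j\|^2$. Hence
\begin{equation}\label{eq:aG}
0<a_j\le\delta G_j\quad\text{if $w_j$ is smooth.}
\end{equation}
By \eqref{eq:sumG} and \eqref{eq:aG}, a cycle with smooth residuals that makes little progress has a small sum $\sum a_j$. We will show that such a cycle also has $\sum1/a_j=O(\kappa)$, and the two bounds will contradict the Cauchy--Schwarz inequality. We begin with the first Anderson step.

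\begin{lemma}\label{lem:first}
Assume that $w_0\ne0$. There are numbers $\kappa\ge h_1\ge h_2\ge1$ such that, with $D_0=h_1+h_2-1$,
\begin{equation}\label{eq:d0}
d_0=(D_0I-h_1h_2A)M^{t-1}r_0,\qquad \|d_0\|_A^2\le D_0G_0,
\end{equation}
and
\begin{equation}\label{eq:firstloss}
\int\bigl(1-e^{-\lambda(t+1+D_0)}\bigr)\,d\nu(\lambda)\le1-\|y_1\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $z=M^{t-1}r_0$, so that $w_0=Mz$. We show that
\begin{equation}\label{eq:y1}
y_1=(I-h_1A)(I-h_2A)z
\end{equation}
with $\kappa\ge h_1\ge h_2\ge1$, which gives the formula for $d_0$.

Suppose first that the restarted version is used, or that $z$ is an eigenvector of $A$. Then $y_1=(I-h_1A)w_0$ with $h_1=a_0/\|Aw_0\|^2\in[1,\kappa]$, so \eqref{eq:y1} holds with $h_2=1$. Here $d_0=D_0w_0$, and \eqref{eq:orth} gives $\|d_0\|_A^2=D_0G_0$.

In the remaining case, $y_1=p(A)z$ with $\deg p\le2$ and $p(0)=1$, and $y_1$ is orthogonal to $Az$ and $A^2z$. Thus $p$ is orthogonal to all linear polynomials for the measure $\lambda(1-\lambda)^{2t-2}d\nu$, which has at least two atoms. It follows that $p$ has two real zeros in $[1/\kappa,1]$, and \eqref{eq:y1} holds. Let $c=\ip{Az}{w_0}=\ip{z}{AMz}\ge0$. Since $y_1\perp Az$, we have $\ip{Az}{Ad_0}=c$. Since $z=w_0+Az$, we also have $\ip{z}{Ad_0}=G_0+c$. Hence
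\[
\|d_0\|_A^2=D_0(G_0+c)-h_1h_2c=D_0G_0-(h_1-1)(h_2-1)c\le D_0G_0 .
\]

In both cases, $(I-h_2A)z$ lies in the affine hull of the window. By \eqref{eq:proj},
\[
\|y_1\|^2=\int(1-h_1\lambda)(1-h_2\lambda)^2(1-\lambda)^{2t-2}\,d\nu(\lambda).
\]
The integrand is nonpositive for $\lambda\ge1/h_1$. For $\lambda<1/h_1$, all its factors lie in $[0,1]$, so it is at most $e^{-\lambda(h_1+2h_2+2t-2)}\le e^{-\lambda(t+1+D_0)}$. This proves \eqref{eq:firstloss}.
\end{proof}

For the conjugate residual method, the Fletcher--Reeves formula reads $\beta_j=G_j/G_{j-1}$ in our notation, and $\alpha_j=G_j/a_j$. The next lemma shows that both relations hold approximately for smooth residuals. It uses no orthogonality beyond that of two consecutive steps.

\begin{lemma}\label{lem:FR}
Let $1\le j\le s-1$. Assume that $w_{j-1}$, $y_j$, and $w_j$ are smooth, and that
\[
\tau_j:=\delta\bigl(1+\sqrt{a_{j-1}/a_j}\bigr)\le\frac1{100}.
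\]
Then step $j$ has full rank, the number $\rho_j:=\beta_jG_{j-1}/G_j$ is positive, and
\begin{equation}\label{eq:FR}
|\log\rho_j|\le30\tau_j,\qquad
\frac12\le\frac{\alpha_ja_j}{G_j}\le2,\qquad
\|d_j\|_A^2\le\frac{G_j^2}{a_j}+\beta_j^2\|d_{j-1}\|_A^2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $y=y_j$, $\sigma=Ad_{j-1}=w_{j-1}-y$, $u=Aw_j$, and $v=M\sigma$. Then $Ad_j=\alpha_ju+\beta_jv$.

By \eqref{eq:orth}, $\|\sigma\|_A^2=a_{j-1}+\|y\|_A^2$. Smoothness gives
\[
\|A\sigma\|^2\le2\|Aw_{j-1}\|^2+2\|Ay\|^2\le2\delta\|\sigma\|_A^2 .
\]
Since $\|\sigma\|_A^4\le\|\sigma\|^2\|A\sigma\|^2$, we obtain $\|\sigma\|_A^2\le2\delta G_{j-1}$. Now $a_j\le\|y\|_A^2\le\|\sigma\|_A^2$ and $I-2A\preceq M^2\preceq I$, so
\begin{equation}\label{eq:vbound}
a_j\le2\delta G_{j-1},\qquad(1-4\delta)G_{j-1}\le\|v\|^2\le G_{j-1}.
\end{equation}
Also, $a_j\ge\|y\|_A^2-2\|Ay\|^2\ge\frac12\|y\|_A^2$. Hence
\[
\|Ay\|\,\|Aw_{j-1}\|\le\delta\sqrt{2a_ja_{j-1}}\le\sqrt2\,\tau_ja_j .
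\]

Define $\varphi=\ip{w_j}{v}$, and define $\chi$ by $\ip{u}{v}=-a_j(1+\chi)$. We use $M^2=I-(2A-A^2)$ and $\ip{y}{\sigma}=\ip{y}{Aw_{j-1}}=0$ to compute
\begin{align*}
\varphi&=\ip{y}{M^2\sigma}=\ip{y}{(2A-A^2)y}+\ip{Ay}{Aw_{j-1}},\\
a_j\chi&=-\ip{y}{AM^2w_{j-1}}=\ip{Ay}{(2I-A)Aw_{j-1}}.
\end{align*}
Consequently,
\begin{equation}\label{eq:phichi}
|\varphi|\le5a_j,\qquad|\chi|\le3\tau_j .
\end{equation}

The identity $G_j=\ip{w_j}{Ad_j}$ and the normal equation $\ip{y_{j+1}}{v}=0$ read
\begin{equation}\label{eq:normal}
G_j=\alpha_ja_j+\beta_j\varphi,\qquad
\beta_j\|v\|^2=\alpha_ja_j(1+\chi)+\varphi .
\end{equation}
Eliminating $\alpha_j$ and dividing by $G_j$ gives
\[
\rho_j\,\frac{\|v\|^2+\varphi(1+\chi)}{G_{j-1}}=1+\chi+\frac{\varphi}{G_j}.
\]
By \eqref{eq:aG}, \eqref{eq:phichi}, and $\delta\le\tau_j$, the right side differs from $1$ by at most $8\tau_j$. By \eqref{eq:vbound} and \eqref{eq:phichi}, $|\varphi|\le10\delta G_{j-1}$, and the fraction on the left differs from $1$ by at most $15\tau_j$. Thus $\rho_j>0$ and
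\[
|\log\rho_j|\le\frac{8\tau_j}{0.92}+\frac{15\tau_j}{0.85}\le30\tau_j .
\]
In particular, $\rho_j<2$. The first equation in \eqref{eq:normal} now gives
$|\alpha_ja_j/G_j-1|=\rho_j|\varphi|/G_{j-1}\le20\delta<\frac12$.

These equations hold for every pair $(\alpha_j,\beta_j)$ with $Ad_j=\alpha_ju+\beta_jv$, and they determine the pair. Hence $u$ and $v$ are linearly independent, and the step has full rank. Finally, by \eqref{eq:rec},
\[
\|d_j\|_A^2=\alpha_j^2a_j+2\alpha_j\beta_j\varphi+\beta_j^2\|Md_{j-1}\|_A^2
\le\frac{(\alpha_ja_j+\beta_j\varphi)^2}{a_j}+\beta_j^2\|d_{j-1}\|_A^2,
\]
which is the last inequality in \eqref{eq:FR}.
\end{proof}

We next turn to the residual polynomials. By Lemma~\ref{lem:first} and \eqref{eq:rec}, we have $w_j=P_j(A)r_0$ and $d_j=Q_j(A)r_0$, where
\begin{equation}\label{eq:PQ}
\begin{aligned}
P_0&=(1-\lambda)^t, & Q_0&=(D_0-h_1h_2\lambda)(1-\lambda)^{t-1},\\
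P_j&=(1-\lambda)(P_{j-1}-\lambda Q_{j-1}), & Q_j&=\alpha_jP_j+\beta_j(1-\lambda)Q_{j-1}.
\end{aligned}
\end{equation}
The numbers $D_j=Q_j(0)$ and $H_j=-P_j'(0)$ satisfy
\begin{equation}\label{eq:DH}
D_j=\alpha_j+\beta_jD_{j-1},\qquad H_0=t,\qquad H_j=H_{j-1}+1+D_{j-1}.
\end{equation}
The first of the next two lemmas controls the large eigenvalues, and the second controls the small ones.

\begin{lemma}\label{lem:smooth}
Let $0\le j\le s-1$. Assume that $\|w_j\|^2\ge\frac12$ and that $|\alpha_i|,|\beta_i|\le4\kappa$ for $1\le i<j$. Then $w_j$ is smooth, and so is $y_j$ if $j\ge1$.
\end{lemma}
\begin{proof}
For $0\le i<j$ and $\lambda\in[0,1]$, we have
\[
\max\{|P_i(\lambda)|,|Q_i(\lambda)|\}\le\kappa^{5i+2}(1-\lambda)^{t-1}.
\]
For $i=0$, this follows from $0\le D_0\le h_1h_2\le\kappa^2$. Each application of \eqref{eq:PQ} multiplies the maximum by at most $12\kappa\le\kappa^5$. Therefore, each of the vectors $z=w_j$ and $z=y_j$ has the form $f(A)r_0$ with $|f(\lambda)|\le\kappa^{5j}e^{-\lambda(t-1)}$ on $[0,1]$. Splitting the spectrum at $\delta/2$ gives
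\[
\|Az\|^2\le\frac\delta2\|z\|_A^2+\kappa^{10j}\max_{\lambda\ge\delta/2}\lambda e^{-2\lambda(t-1)} .
\]
By \eqref{eq:eta}, $\delta(t-1)=10s\log\kappa-\delta\ge(10j+2)\log\kappa>1$. Hence the maximum is attained at $\lambda=\delta/2$, and the last term is at most $\delta/(2\kappa^2)$. Since $\|z\|_A^2\ge1/(2\kappa)\ge1/\kappa^2$, the vector $z$ is smooth.
\end{proof}

\begin{lemma}\label{lem:low}
Let $1\le j\le s-1$ and $w_0\neq0$. Assume that $\alpha_i,\beta_i>0$ for $1\le i\le j$. Then
\[
\|d_j\|_A^2\ge\frac14D_j^2F(H_j),\qquad\text{where}\quad
F(H)=\int_{\lambda\le1/(2H)}\lambda\,d\nu(\lambda).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:DH}, the numbers $D_0,\dots,D_j$ are positive and $H_0<\dots<H_j$. Fix $\lambda\in[0,1/(2H_j)]$. We claim that, for $1\le i\le j$,
\begin{equation}\label{eq:ind}
P_{i-1}(\lambda)\in[1-\lambda H_{i-1},1],\qquad
Q_{i-1}(\lambda)/D_{i-1}\in[1-\lambda(H_i-1),1].
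\end{equation}
For $i=1$, this follows from \eqref{eq:PQ} and Bernoulli's inequality, because $h_1h_2\le D_0^2$ and $H_1-1=t+D_0$.

Suppose that \eqref{eq:ind} holds for some $i\le j$. Then $P_{i-1}-\lambda Q_{i-1}$ lies in $[1-\lambda(H_i-1),1]$. Multiplying by $1-\lambda$ shows that $P_i$ and $(1-\lambda)Q_{i-1}/D_{i-1}$ both lie in $[1-\lambda H_i,1]$. By \eqref{eq:PQ} and \eqref{eq:DH}, $Q_i/D_i$ is a convex combination of these two numbers, so it lies in the same interval. As $H_i\le H_{i+1}-1$, this proves \eqref{eq:ind} for $i+1$ when $i<j$. For $i=j$, it gives $Q_j(\lambda)\ge D_j/2$. The result follows from $\|d_j\|_A^2=\int\lambda Q_j^2\,d\nu$.
\end{proof}

We now combine the four lemmas. Their hypotheses are verified along the way, by induction on the step number.

\begin{lemma}\label{lem:key}
Assume that $\|w_k\|^2\ge1-\eta$ for some $0\le k\le s-1$. Then $w_0,\dots,w_k$ are smooth, the Anderson steps $1,\dots,k$ have full rank, and
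\[
\sum_{j=0}^k\frac1{a_j}\le122\kappa .
\]
\end{lemma}
\begin{proof}
For $j\le k$, we have $\|w_j\|^2\ge\frac12$, so $1/a_j\le2\kappa$. Let $S_j=\sum_{i=1}^j1/a_i$. We prove by induction on $j\le k$ that the hypotheses of Lemma~\ref{lem:FR} hold at steps $1,\dots,j$ and that $S_j\le120\kappa$. Since $w_0$ is smooth by Lemma~\ref{lem:smooth}, this implies the result. There is nothing to prove for $j=0$. Let $1\le j\le k$, and assume the claim for $j-1$.

\emph{Step 1: the accumulated defect is small.} For $1\le i<j$, Lemma~\ref{lem:FR}, \eqref{eq:aG}, and $G_i\le1$ give
\[
0<\alpha_i\le\frac2{a_i}\le4\kappa,\qquad
0<\beta_i\le\frac2{G_{i-1}}\le\frac{2\delta}{a_{i-1}}\le4\kappa .
\]
By Lemma~\ref{lem:smooth}, the vectors $w_0,\dots,w_j$ and $y_1,\dots,y_j$ are smooth. Then \eqref{eq:sumG} and \eqref{eq:aG} give $\sum_{i<j}a_i\le\delta\eta$. Moreover, $S_j\le S_{j-1}+2\kappa\le122\kappa$. By the Cauchy--Schwarz inequality and \eqref{eq:small},
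\[
\sum_{i=1}^j\tau_i\le\delta s+\delta\Bigl(S_j\sum_{i=0}^{j-1}a_i\Bigr)^{1/2}
\le\delta s+\delta\sqrt{122\kappa\delta\eta}\le2\delta s\le\frac1{100}.
\]
Thus Lemma~\ref{lem:FR} applies at step $j$ as well. In addition, every product of consecutive terms of $\rho_1,\dots,\rho_j$ lies in $[e^{-0.3},e^{0.3}]$.

\emph{Step 2: two recursions.} Let $R_i=D_i/G_i$ and $X_i=\|d_i\|_A^2/G_i^2$. By \eqref{eq:d0}, $X_0\le R_0$. By \eqref{eq:FR} and \eqref{eq:DH}, for $1\le i\le j$,
\[
R_i\ge\frac1{2a_i}+\rho_iR_{i-1},\qquad X_i\le\frac1{a_i}+\rho_i^2X_{i-1}.
\]
Iterating gives $R_i\ge\frac12e^{-0.3}(R_0+S_i)$ and $X_i\le e^{0.6}(R_0+S_i)$. Hence $S_i\le3R_i$ and $X_i\le5R_i$. On the other hand, $X_i\ge\frac14R_i^2F(H_i)$ by Lemma~\ref{lem:low}. We conclude that
\begin{equation}\label{eq:RF}
S_i\le3R_i,\qquad R_iF(H_i)\le20,\qquad1\le i\le j .
\end{equation}

\emph{Step 3: at least half of $\nu$ lies in $[0,1/(2H_j)]$.} Since $H_1=t+1+D_0$ and $\|y_1\|\ge\|w_k\|$, inequality \eqref{eq:firstloss} gives
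\begin{equation}\label{eq:top}
\nu\Bigl(\lambda>\frac1{4H_1}\Bigr)\le\frac{\eta}{1-e^{-1/4}}\le5\eta .
\end{equation}
For $1\le i<j$, we have $D_i\ge\alpha_i\ge G_i/(2a_i)\ge1/(2\delta)\ge1$, and so $H_{i+1}-H_i\le2D_i$. By \eqref{eq:RF} and \eqref{eq:sumG},
\begin{equation}\label{eq:riemann}
\sum_{i=1}^{j-1}(H_{i+1}-H_i)F(H_i)\le40\sum_{i=1}^{j-1}G_i\le40\eta .
\end{equation}
The left side equals $\int g\,d\nu$, where
\[
g(\lambda)=\lambda\sum_{\substack{1\le i<j\\ H_i\le1/(2\lambda)}}(H_{i+1}-H_i)\ge0 .
\]
If $1/(2H_j)<\lambda\le1/(4H_1)$, the sum telescopes to $H_\ell-H_1$, where $\ell\le j$ is the first index with $H_\ell>1/(2\lambda)$. For such $\lambda$, we get $g(\lambda)\ge\frac12-\lambda H_1\ge\frac14$. By \eqref{eq:riemann}, these $\lambda$ carry mass at most $160\eta$. Together with \eqref{eq:top}, this gives
\[
\nu\Bigl(\lambda>\frac1{2H_j}\Bigr)\le165\eta<\frac12 .
\]

Since $\nu$ is supported in $[1/\kappa,1]$, it follows that $F(H_j)\ge1/(2\kappa)$. Now \eqref{eq:RF} yields $R_j\le40\kappa$ and $S_j\le120\kappa$, which completes the induction.
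\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, and let $s\ge1$ and $t\ge2000s^2\log\kappa$ be integers. For every $x_0\ne x^*$, one cycle of either version of nAA[$s$]--FP[$t$] gives
\begin{equation}\label{eq:main}
\|r_{t+2s}\|^2<(1-\eta)\|r_0\|^2,\qquad
\eta=\min\Bigl\{\frac1{400},\ \frac{st}{2000\,\kappa\log\kappa}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}
By homogeneity, we may take $\|r_0\|=1$. Suppose that $\|w_s\|^2\ge1-\eta$. Then Lemma~\ref{lem:key} applies with $k=s-1$, and \eqref{eq:sumG} and \eqref{eq:aG} give $\sum_{j<s}a_j\le\delta\eta$. By the Cauchy--Schwarz inequality and \eqref{eq:small},
\[
s^2\le\Bigl(\sum_{j=0}^{s-1}a_j\Bigr)\Bigl(\sum_{j=0}^{s-1}\frac1{a_j}\Bigr)
\le122\kappa\delta\eta\le\frac{122}{200}s^2,
\]
a contradiction.
\end{proof}

No window contains an iterate that precedes the start of its cycle. Therefore, Theorem~\ref{thm:main} applies to every cycle, and we obtain the following complexity bound.

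\begin{corollary}\label{cor:complexity}
Assume \eqref{eq:A}. Let $1\le s\le\kappa^{1/3}$, $t=\lceil2000\kappa(\log\kappa)/s\rceil$, and $0<\varepsilon\le\frac12$. From every initial guess, nAA[$s$]--FP[$t$] reaches $\|r_k\|\le\varepsilon\|r_0\|$ within
\[
O\Bigl(\frac{\kappa\log\kappa}{s}\log\frac1\varepsilon\Bigr)\text{ iterations, of which }
O\Bigl(s\log\frac1\varepsilon\Bigr)\text{ are Anderson steps.}
\]
The implied constants are absolute. For $s=\lfloor\kappa^{1/3}\rfloor$, the number of iterations is
$O\bigl(\kappa^{2/3}\log\kappa\,\log(1/\varepsilon)\bigr)$.
\end{corollary}
\begin{proof}
Since $\kappa/s\ge s^2$, Theorem~\ref{thm:main} applies with $\eta=1/400$. Hence $\lceil800\log(1/\varepsilon)\rceil$ cycles suffice. Each has $t+2s\le2t$ iterations and $s$ Anderson steps.
\end{proof}

The number $\kappa$ enters the method only through the block lengths. Since no step increases the residual norm, even this dependence can be removed. For $i\ge1$, let $\mathcal C_i$ be the cycle with $s=2^i$ and $t=5000\,i\,4^i$. The \emph{universal schedule} runs stages $J=1,2,\dots$ in order. Stage $J$ performs $4^{J-i}$ copies of $\mathcal C_i$ for each $i=1,\dots,J$.

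\begin{corollary}\label{cor:universal}
Assume \eqref{eq:A}. Let $0<\varepsilon\le\frac12$ and $L=\log(1/\varepsilon)$. From every initial guess, the universal schedule reaches $\|r_k\|\le\varepsilon\|r_0\|$ within $O\bigl(\kappa^{2/3}L\log^2(\kappa+L)\bigr)$ iterations, with an absolute implied constant.
\end{corollary}
\begin{proof}
Let $i$ be the least integer with $8^i\ge\kappa$. Then \eqref{eq:A} holds with $8^i$ in place of $\kappa$. As $2000\log8<5000$, Theorem~\ref{thm:main} shows that each copy of $\mathcal C_i$ multiplies the squared residual norm by at most $1-1/400$. The tolerance is therefore met by the end of the first stage $J\ge i$ with $4^{J-i}\ge800L$. For this stage, $4^J=O(\kappa^{2/3}L)$ and $J=O(\log(\kappa+L))$. Stages $1,\dots,J$ contain $O(J^24^J)$ iterations in total.
\end{proof}

We remark that the constants have not been optimized. They are too large to guide the choice of $s$ and $t$ in computations, and the content of these results is the dependence on $\kappa$.

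\section{Lower bounds}\label{sec:lower}
In this section, we compare the nested method with periodic alternation and with arbitrary prescribed schedules. The tools are classical. The first is Newman's inequality \cite{New76}: if $P$ is a real linear combination of powers $\mu^{e_0},\dots,\mu^{e_l}$ with distinct nonnegative exponents, then
\begin{equation}\label{eq:newman}
\max_{[0,1]}|\mu P'(\mu)|\le11(e_0+\dots+e_l)\max_{[0,1]}|P(\mu)|.
\end{equation}
The other two are the passage from a polynomial minimax problem to a worst-case vector, as in \cite{GG94}, and the log-convexity argument for restarted GMRES, as in \cite{VL10}.

\begin{lemma}\label{lem:hard}
Let $\kappa\ge2$, and let $0\le\ell\le K$ be integers. Let $\mathcal P$ be the set of polynomials $P$ in $V=\operatorname{span}\{\mu^\ell,\dots,\mu^K\}$ with $P(1)=1$. There are a diagonal matrix $M$ with spectrum in $[0,1-1/\kappa]$ and a unit vector $z$ such that
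\[
\|P(M)z\|\ge(1-1/\kappa)^{11(K-\ell+1)K}\quad\text{for all }P\in\mathcal P .
\]
\end{lemma}
\begin{proof}
Write $1-1/\kappa=e^{-h}$ and $\Lambda=11(K-\ell+1)K$. The operator $\Theta=\mu\,d/d\mu$ maps $V$ to itself. By \eqref{eq:newman}, its norm is at most $\Lambda$ for the maximum norm on $[0,1]$. For $P\in\mathcal P$, let $\widetilde P(\mu)=P(e^{-h}\mu)$. Then $P=e^{h\Theta}\widetilde P$, so
\[
1\le\max_{[0,1]}|P|\le e^{h\Lambda}\max_{[0,e^{-h}]}|P| .
\]
Let $P^*$ minimize $\max_{[0,e^{-h}]}|P|$ over $\mathcal P$, with minimum $E\ge e^{-h\Lambda}$. By the characterization of best uniform approximations \cite[Chapter~3]{Che66}, there are finitely many points $\mu_i\in[0,e^{-h}]$ with $|P^*(\mu_i)|=E$, and weights $\omega_i>0$ of sum one, such that
\[
\sum_i\omega_iP^*(\mu_i)\bigl(P(\mu_i)-P^*(\mu_i)\bigr)=0\quad\text{for all }P\in\mathcal P .
\]
Hence $\sum_i\omega_iP(\mu_i)^2\ge E^2$. Take $M=\operatorname{diag}(\mu_i)$ and $z=(\sqrt{\omega_i})_i$.
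\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, and let $m,K\ge1$ be integers.
\begin{enumerate}
\item[(a)] Fix a sequence of $K$ steps, of which $N$ are Anderson steps with window size at most $m$ and the others are FP steps. There are a system satisfying \eqref{eq:A} and an initial guess $x_0\ne x^*$ such that
\[
\|r_K\|\ge(1-1/\kappa)^{11(mN+1)K}\|r_0\| .
\]
\item[(b)] For every $t\ge m$, there are a system satisfying \eqref{eq:A} and an initial guess $x_0\ne x^*$ such that aAA($m$)[1]--FP[$t$] gives
\[
\|r_K\|\ge(1-1/\kappa)^{22(m+1)K}\|r_0\| .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $N_k$ be the number of Anderson steps among the first $k$ steps. Every step ends with a multiplication by $M$, and an Anderson step reaches back at most $m$ iterates. By induction, $r_k=P(M)r_0$, where $P(1)=1$ and $P$ contains only powers between $\max\{0,k-mN_k\}$ and $k$. Apply Lemma~\ref{lem:hard} with $\ell=\max\{0,K-mN\}$, and take $r_0=z$.

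(b) Let $p=t+1$. If $K<p$, only FP steps are taken, and $A=I/\kappa$ proves the claim. Let $K\ge p$. Take $\mathcal P$, $M$, and $z$ from Lemma~\ref{lem:hard} for the powers $\mu^{p-m},\dots,\mu^p$. Set $z_0=z$ and $r_0=Mz_0$. For $j\ge1$, let $z_j$ be the point of least norm in the $j$th Anderson step, so that $r_{jp}=Mz_j$. Since $t\ge m$, the vector $z_{j+1}$ is the point of least norm in $\{P(M)z_j:P\in\mathcal P\}$. In particular,
\[
\|z_1\|\ge E_0:=(1-1/\kappa)^{11(m+1)p}.
\]
Write $z_{j+2}=P(M)z_{j+1}$ with $P\in\mathcal P$. By \eqref{eq:proj} and the symmetry of $M$,
\[
\|z_{j+1}\|^2=\ip{z_{j+1}}{P(M)z_j}=\ip{z_{j+2}}{z_j}\le\|z_{j+2}\|\,\|z_j\| .
\]
Thus the ratios $\|z_{j+1}\|/\|z_j\|$ are nondecreasing, and $\|z_j\|\ge E_0^j$. For $j=\lfloor K/p\rfloor\ge1$, we obtain
\[
\|r_K\|\ge\|r_{jp+t}\|\ge\|z_{j+1}\|\ge E_0^{j+1}\ge E_0^{2K/p}.
\]
Since $\|r_0\|\le1$, the claim follows.
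\end{proof}

By part (b), aAA($m$)[1]--FP[$t$] with $t\ge m$ needs at least $\frac{\kappa-1}{22(m+1)}\log\frac1\varepsilon$ iterations in the worst case, even if $t$ is tuned to $\kappa$. To match the bound of Corollary~\ref{cor:complexity} for window size two, it would need a window size of order at least $\kappa^{1/3}/\log\kappa$.

By part (a), a prescribed schedule with window size at most two that halves the residual for all systems \eqref{eq:A} must satisfy $(2N+1)K\ge(\kappa-1)(\log2)/11$. Corollary~\ref{cor:complexity} achieves $(2N+1)K=O(\kappa\log\kappa)$ for every $1\le s\le\kappa^{1/3}$. In this range, the nested method therefore exchanges fixed-point evaluations for least-squares solves optimally, up to a logarithm.

\section{Convergence analysis for the nonlinear case}\label{sec:nonlinear}
For a nonlinear map, a nearly singular least-squares problem can amplify the linearization error. Lemma~\ref{lem:key} shows that, for the linearized map, the restarted version keeps full rank until the cycle has made the required progress. It is therefore enough to leave the cycle at that point. With $\eta$ from \eqref{eq:eta}, we use the following \emph{residual test}: a cycle started from $\bar x$ ends at its first iterate $x$ with
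\begin{equation}\label{eq:exit}
\|r(x)\|^2\le(1-\eta/2)\|r(\bar x)\|^2,
\end{equation}
or after $t+2s$ steps if there is none. The next cycle starts from the last iterate. If $x^*$ is reached, we stop and set all later iterates equal to $x^*$.

\begin{theorem}\label{thm:nonlinear}
Let $q$ be defined near $x^*=q(x^*)\in\mathbb R^n$ and differentiable at $x^*$. Assume that $M=q'(x^*)$ is symmetric with spectrum in $[0,1-1/\kappa]$, where $\kappa\ge2$. Let $s\ge1$ and $t\ge2000s^2\log\kappa$. For all $x_0$ in a neighborhood of $x^*$, the restarted version of nAA[$s$]--FP[$t$] with the test \eqref{eq:exit} is well defined, all its Anderson steps have full rank, and
\[
\|x_k-x^*\|\le9\kappa^2(1-\eta/2)^{k/(2t+4s)}\|x_0-x^*\|,\qquad k\ge0 .
\]
For $s=\lfloor\kappa^{1/3}\rfloor$ and $t$ as in Corollary~\ref{cor:complexity}, the root-linear convergence factor is at most $1-c/(\kappa^{2/3}\log\kappa)$, where $c>0$ is an absolute constant.
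\end{theorem}
\begin{proof}
We may take $x^*=0$. We claim that there is a $\varrho>0$ with the following property. If $0<\|\bar x\|<\varrho$, then the cycle started from $\bar x$ is well defined, has only full-rank Anderson steps, ends with \eqref{eq:exit} satisfied, and has all its iterates in the ball of radius $2\kappa\|\bar x\|$.

Suppose not. Then the property fails along a sequence $\bar x^{(i)}\to0$. Let $\xi_i=\|\bar x^{(i)}\|$. After passing to a subsequence, $\bar x^{(i)}/\xi_i$ tends to a unit vector $e$. The rescaled maps $q_i(x)=q(\xi_ix)/\xi_i$ converge to $x\mapsto Mx$ uniformly on bounded sets, and the method commutes with this rescaling.

Run one full cycle for the linear map $x\mapsto Mx$ from $e$. By Theorem~\ref{thm:main}, there is a least $j\le s$ with $\|w_j\|^2<(1-\eta)\|r_0\|^2$. If $j\ge1$, then Anderson step $0$ has full rank because $Aw_0\ne0$, and steps $1,\dots,j-1$ have full rank by Lemma~\ref{lem:key}. All iterates of this cycle have norm at most $\kappa\|r_0\|\le\kappa$.

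Full rank is an open condition, and the solution of a full-rank least-squares problem depends continuously on its data. By induction on the step number, the first $t+2j$ steps for $q_i$ from $\bar x^{(i)}/\xi_i$, run without the test, are therefore well defined for large $i$. Their Anderson steps have full rank, and their iterates and residuals converge to the linear ones. For large $i$, the test is thus met within $t+2j$ steps, and the rescaled iterates have norm at most $2\kappa$. This contradiction proves the claim.

Decrease $\varrho$ so that $\|x\|/(2\kappa)\le\|r(x)\|\le2\|x\|$ for $\|x\|<\varrho$. Let $\|x_0\|<\varrho/(8\kappa^2)$ and $\theta=(1-\eta/2)^{1/2}$, and number the cycles from $0$. By induction on $l$, cycle $l$ starts from a point of residual norm at most $\theta^l\|r_0\|$ and of norm at most $4\kappa\theta^l\|x_0\|$, and its iterates have norm at most $8\kappa^2\theta^l\|x_0\|<\varrho$. The iterate $x_k$ belongs to a cycle with $l\ge k/(t+2s)-1$. Since $8/\theta\le9$, the stated bound follows. For the last assertion, note that $\eta=1/400$ and $t+2s=O(\kappa^{2/3}\log\kappa)$.
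\end{proof}

The neighborhood in Theorem~\ref{thm:nonlinear} depends on $q$, $s$, and $t$, and the proof does not estimate its size. The theorem applies to gradient descent $q(x)=x-\omega\nabla f(x)$ near a minimizer of a twice continuously differentiable $f$, provided that $\omega\nabla^2f(x^*)$ has its spectrum in $[1/\kappa,1]$. With such a step length, this includes regularized logistic regression, one of the test problems of \cite{HL25}.

\section{Conclusion}\label{sec:con}
We showed that alternation alone can speed up fixed-window Anderson acceleration by a power of the condition number. For symmetric systems with spectrum in $[1/\kappa,1]$, a long block of fixed-point steps allows Anderson steps with window size two to keep their momentum over many iterations. This gives $O(\kappa^{2/3}\log\kappa)$ iterations per digit, against a worst case of $\Omega(\kappa/m)$ for aAA($m$)[1]--FP[$t$] with $t\ge m$. With a restart and a residual test, the same rate holds locally for nonlinear maps whose Jacobian satisfies the corresponding assumption.

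Several questions remain. We have not shown that the exponent $2/3$ is optimal. By the Chebyshev lower bound for Krylov methods, the best exponent for schedules with window size two lies between $1/2$ and $2/3$. Our proof uses the fixed-point step that precedes each Anderson step, so it does not decide whether aAA($m$)[$s$]--FP[$t$] with $s>1$ can itself gain a power of $\kappa$. Window size one, nonsymmetric iterations such as ADMM, and the effect of rounding errors are also left open.

\end{document}
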